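\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rp}{\mathcal{R}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\Gsep}{\Gamma_{\mathrm{sep}}}
\newcommand{\pn}[1]{\|#1\|_{\mathrm{P}}}

\begin{document}

\title{The Minimax Variance of Local Fidelity Estimation\\
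for Typical Targets on Every Clifford Orbit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cha and Lee expressed the minimax variance of unbiased fidelity estimation with local Pauli measurements as a semidefinite program of exponential size. We determine its value, up to a factor $2^{\bO(\sqrt n)}$, for almost every target on the Clifford orbit of any $n$-qubit pure state. The value is an explicit function of the sorted Pauli coefficients, and a thresholding rule attains it up to that factor. On these targets, the program improves on its linear-program predecessor by at most $2^{\bO(\sqrt n)}$, and no unbiased estimator using separable measurements improves on it by more than $2^{\bO(\sqrt{n\log n})}$. For randomly encoded products of $\tau n$ T states, with $\tau$ fixed, we find a sharp threshold $\tau_c\approx0.334$. Below it, the program beats importance sampling of single Pauli operators by at most a constant factor. Above it, the gain is exponential. The main tool is a Rosenthal-type moment inequality for the Clifford group that holds for arbitrary Hermitian operators.
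\end{abstract}

\section{Introduction}
The fidelity with a known pure target can be estimated by measuring each qubit separately. Direct fidelity estimation does so by sampling one Pauli operator per shot \cite{flammia,dasilva}. Local classical shadows instead sample a uniformly random product basis and use every Pauli operator that is diagonal in it \cite{huang}. Grouping \cite{barbera} and operator-aware shadow importance sampling (OASIS) \cite{oasis} combine the two ideas. Cha and Lee \cite{cha} then showed that the best worst-case variance $\Gamma^\star$ of any unbiased local-Pauli estimator is the optimum of a semidefinite program (SDP). They solved it numerically for up to six qubits and asked whether targets with compressed descriptions admit analytic solutions.

Their work leaves open how large $\Gamma^\star$ is, and therefore how much any further design effort can gain. The closest known results concern a fixed protocol or a weaker measurement model. Leone, Oliviero and Hamma bound the cost of the Flammia--Liu protocol by stabilizer R\'enyi entropies \cite{leone}. Sampling Pauli operators in proportion to the magnitudes of their coefficients costs the squared stabilizer norm \cite{guo}, and Fawzi, Oufkir and Salzmann give nearly matching target-dependent bounds when each shot reveals a single Pauli eigenvalue \cite{fawzi}. A local Pauli setting reveals $2^n$ eigenvalues, so their lower bounds do not apply to $\Gamma^\star$. For such settings, Acharya \emph{et al.} prove the upper bound $o(2^{0.9675n})$ for every target \cite{acharya}. Cao and Bai determine the copy complexity of certifying Haar-typical targets at fixed fidelity thresholds \cite{cao}, a task that does not require unbiasedness.

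We study targets $C|\psi\rangle$, where $|\psi\rangle$ is arbitrary and $C$ is a uniformly random Clifford unitary. This covers random stabilizer states, magic states scrambled by a Clifford circuit, and any logical state in a random stabilizer code. The magnitudes of the Pauli coefficients are constant along the orbit. We show that, for almost every $C$, they determine the exponential growth rate of $\Gamma^\star$.

There are three contributions. First, we bound the moments of $\tr(ACBC^\dagger)$, up to order about $n/3$, by the standard-deviation scale or the largest possible Pauli term, whichever is greater (Theorem~\ref{thm:moment}). Second, we derive a formula for $\Gamma^\star$ that is accurate to a subexponential factor on almost all of each orbit. At that accuracy it also gives the OASIS value and the optimum over all separable measurements (Theorem~\ref{thm:main}). Third, for orbits of product states we reduce the formula to a one-parameter minimization over stabilizer R\'enyi entropies (Theorem~\ref{thm:renyi}). This locates the threshold below which single-operator sampling is optimal among local-Pauli designs up to a constant (Theorem~\ref{thm:constant} and Corollary~\ref{cor:T}).

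The moment inequality rests on the Clifford commutant of Gross, Nezami and Walter \cite{gnw} and on the Clifford--Weingarten expansion \cite{helsen,bittel}. Earlier moment estimates include those for stabilizer states \cite{gnw,helsen} and the fourth-moment bounds for Clifford orbits in \cite{kueng}. We need a bound of growing order for operators that are not states. The idea of combining high Clifford moments with a net of product states appears in work on the entanglement of random graph states \cite{ghosh}.

\section{Measurement model and elementary bounds}
Let $d=2^n$, and identify pure states with their projectors. The letter $Q$ denotes one of the $d^2$ Hermitian Pauli strings, and $|Q|$ is its weight. The fraction of strings of weight $w$ is
\begin{equation}
\pi_w=\binom nw\frac{3^w}{4^n}.
\end{equation}
The map $\Pi_w$ keeps the weight-$w$ terms in the Pauli expansion of an operator. We write $\|A\|_2$ for the Hilbert--Schmidt norm and $\pn{A}=\max_Q|\tr(AQ)|$, so that $\pn{A}^2\le d\|A\|_2^2$. Logarithms are to base two, $H$ is Shannon entropy, and $h$ is binary entropy. Throughout, $n$ is sufficiently large, and constants in $\bO(\cdot)$ are absolute.

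For $u\in\{X,Y,Z\}^n$ and $b\in\{0,1\}^n$, let $P_{u,b}$ be the projector onto outcome $b$ of the local Pauli setting $u$. As in \cite{cha}, a design for the target $O$ consists of a law $q$ and real coefficients with
\begin{equation}
\sum_{u,b}\alpha_{u,b}P_{u,b}=O.
\label{eq:unbiased}
\end{equation}
A shot draws $u\sim q$, observes $b$, and returns $\alpha_{u,b}/q(u)$. The infimum over designs of the worst-case variance is $\Gamma^\star(O)$. OASIS minimizes
\begin{equation}
L(\alpha)=\sum_u\max_b|\alpha_{u,b}|
\end{equation}
subject to Eq.~\eqref{eq:unbiased}, and we call its optimum $L^\star(O)$. The law $q(u)\propto\max_b|\alpha_{u,b}|$ makes every output at most $L(\alpha)$ in magnitude.

A positive operator-valued measure (POVM) is \emph{separable} if every effect is a nonnegative combination of pure product states. This includes adaptive single-qubit measurements in arbitrary bases. Let $\Gsep(O)$ be the minimax variance of unbiased one-shot estimators over all separable POVMs. Then
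\begin{equation}
\Gsep(O)\le\Gamma^\star(O)\le L^\star(O)^2.
\label{eq:chain}
\end{equation}

The two standard estimators supply the following expansions.

\begin{observation}
\label{obs:primal}
Let $A=\sum_Qa_QQ$ be Hermitian.
\begin{enumerate}
\item $A$ has an expansion as in Eq.~\eqref{eq:unbiased} with $L(\alpha)\le\sum_Q|a_Q|$.
\item If $A=\Pi_wA$, then $\alpha_{u,b}=3^{w-n}\tr(AP_{u,b})$ is such an expansion, and $L(\alpha)\le3^w\max_{u,b}|\tr(AP_{u,b})|$.
\end{enumerate}
\end{observation}

\begin{proof}
The sum $\sum_b\tr(QP_{u,b})P_{u,b}$ equals $Q$ for the $3^{n-|Q|}$ settings in which $Q$ is diagonal, and vanishes for the others. For the first claim, assign each $Q$ to one of these settings. For the second, average over all of them.
\end{proof}

Lower bounds come from a standard witness argument.

\begin{observation}
\label{obs:dual}
Suppose that the effects $E_y$ of a POVM are nonnegative combinations of pure states from a set $\mathcal V$. Let $\Delta\ne0$ be traceless and Hermitian, with $|\tr(\Delta v)|\le m$ for all $v\in\mathcal V$. Every unbiased estimator $g(y)$ of $\tr(\rho O)$ satisfies
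\begin{equation}
\Var_{I/d}(g)\ge\left(\frac{\tr(O\Delta)}{dm}\right)^2.
\end{equation}
\end{observation}

\begin{proof}
Unbiasedness means $\sum_yg(y)E_y=O$. Since $\tr\Delta=0$ and $|\tr(E_y\Delta)|\le m\tr E_y$,
\begin{align*}
|\tr(O\Delta)|&=\Bigl|\sum_y\bigl(g(y)-\tfrac1d\bigr)\tr(E_y\Delta)\Bigr|\\
&\le dm\,\E_{I/d}\bigl|g-\tfrac1d\bigr|.
\end{align*}
The mean of $g$ at $I/d$ is $1/d$, so Cauchy--Schwarz finishes the proof.
\end{proof}

\section{From the Clifford commutant to high moments}
Both observations require the maximum of an operator over exponentially many product states. We control it through high moments, using three known results.

\begin{fact}[Clifford commutant {\cite[Thm.~4.3]{gnw}}]
\label{fact:gnw}
Let $\Sigma_r$ be the set of $r$-dimensional subspaces $T\subseteq\F_2^r\oplus\F_2^r$ that contain the all-ones vector and satisfy $|x|\equiv|y|\pmod4$ for all $(x,y)\in T$. For $n\ge r-1$, the operators
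\[
R(T)=\Bigl(\sum_{(x,y)\in T}|x\rangle\langle y|\Bigr)^{\otimes n},\qquad T\in\Sigma_r,
\]
form a basis of the operators commuting with $C^{\otimes r}$ for all $n$-qubit Clifford unitaries $C$. Moreover, $|\Sigma_r|=\prod_{k=0}^{r-2}(2^k+1)\le2^{r(r-1)/2}$.
\end{fact}

The congruence implies that $T$ is self-orthogonal for the form $x\cdot x'+y\cdot y'$.

\begin{fact}[Discrete Brascamp--Lieb inequality {\cite[Thm.~1.1]{christ}}]
\label{fact:bl}
Let $\varphi_i:W\to W_i$ be finitely many linear maps of finite $\F_2$-vector spaces. If $\dim U\le\frac12\sum_i\dim\varphi_i(U)$ for every subspace $U\subseteq W$, then
\[
\sum_{x\in W}\prod_if_i(\varphi_i(x))\le\prod_i\|f_i\|_{\ell_2}
\]
for all nonnegative functions $f_i$ on $W_i$.
\end{fact}

\begin{fact}[Base packing \cite{edmonds}]
\label{fact:edmonds}
A matroid on a set $S$ has two disjoint bases if $|S\setminus J|\ge2(\rk S-\rk J)$ for every $J\subseteq S$.
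\end{fact}

Let $T^n$ be the set of pairs $(x,y)$ of binary $r\times n$ matrices whose $n$ column pairs all lie in $T$. With $x_i,y_i$ denoting rows, define
\begin{equation}
\Lambda_T(A)=\tr\bigl(R(T)^\dagger A^{\otimes r}\bigr)
=\sum_{(x,y)\in T^n}\prod_{i=1}^r\langle x_i|A|y_i\rangle.
\label{eq:Lambda}
\end{equation}
For $J\subseteq\{1,\dots,r\}$, let $V_J$ be the space of vectors $v$ supported on $J$ with $(v,v)\in T$. Put
\begin{equation}
\nu(T)=\max_J\bigl(\dim V_J-|J|/2\bigr)\in[0,r/2].
\label{eq:nu}
\end{equation}
This number tells us how many factors in Eq.~\eqref{eq:Lambda} to bound in each norm.

\begin{proposition}[Mixed-norm bound]
\label{prop:mixed}
For every $T\in\Sigma_r$ and every operator $A$,
\begin{equation}
|\Lambda_T(A)|\le\|A\|_2^{\,r-2\nu(T)}\,\pn{A}^{\,2\nu(T)}.
\end{equation}
\end{proposition}

\begin{proof}
Let $S$ attain the maximum in Eq.~\eqref{eq:nu}. Let $D$ be the orthogonal complement of $V_S$ in $\F_2^S$, and set $k=\dim D$. Then $\dim V_S=|S|-k$ and $2\nu(T)=|S|-2k$.

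\emph{Coordinates in $S$.} For $J\subseteq S$, the projection of $D$ to $J$ has dimension $\rk J=|J|-\dim V_J$. Maximality of $S$ gives $|J|/2-\rk J\le|S|/2-k$, which is the hypothesis of Fact~\ref{fact:edmonds}. Hence there are disjoint $J_1,J_2\subseteq S$ of size $k$ such that $D$ projects bijectively onto both $\F_2^{J_1}$ and $\F_2^{J_2}$.

\emph{Coordinates outside $S$.} Let $T_0=\{(x,y)\in T:x_S=y_S\}$, and let $T_1$ be its image after deleting the coordinates in $S$ from $x$ and $y$. The kernel of this deletion is $\{(v,v):v\in V_S\}$. The space $T_1$ is self-orthogonal, because the deleted coordinates contribute zero to the form on $T_0$. For $J$ disjoint from $S$, the vectors $(v,v)\in T_1$ with $v$ supported on $J$ form a space of dimension
\begin{equation}
\dim V_{S\cup J}-\dim V_S\le|J|/2,
\label{eq:small}
\end{equation}
again by maximality.

Take a subspace $U\subseteq T_1$. For $i\notin S$, let $U_i\subseteq\F_2^2$ be its projection to $(x_i,y_i)$, and let $J$ be the set of $i$ with $U_i=\{00,11\}$. The form vanishes on $\{00,11\}$ and is nondegenerate on every other subspace of $\F_2^2$. Thus the radical of $\bigoplus_iU_i$ is $U_0=\bigoplus_{i\in J}U_i$. The image of $U$ modulo $U_0$ is self-orthogonal in a nondegenerate space, so its dimension is at most $\frac12\sum_{i\notin J}\dim U_i$. Also $\dim(U\cap U_0)\le|J|/2$ by Eq.~\eqref{eq:small}. Adding gives $\dim U\le\frac12\sum_i\dim U_i$.

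Fact~\ref{fact:bl} therefore applies to $T_1$. Applying it to one column at a time, and translating the functions, we obtain
\begin{equation}
\sum_{(x,y)\in\mathcal C}\ \prod_{i\notin S}|\langle x_i|A|y_i\rangle|\le\|A\|_2^{\,r-|S|}
\label{eq:outside}
\end{equation}
for every coset $\mathcal C$ of $T_1^n$.

\emph{Combining the two parts.} Put $a(e,z)=\tr(AX^eZ^z)$ for $e,z\in\F_2^n$. Then $|a|\le\pn A$, $\sum|a|^2=d\|A\|_2^2$, and
\[
\langle x_i|A|y_i\rangle=\frac1d\sum_{z_i}(-1)^{z_i\cdot x_i}a(x_i+y_i,z_i).
\]
Substitute this into Eq.~\eqref{eq:Lambda} for each $i\in S$. With $e,z$ now ranging over binary $|S|\times n$ matrices,
\begin{align*}
\Lambda_T(A)&=d^{-|S|}\sum_{e,z}\Xi(e,z)\prod_{i\in S}a(e_i,z_i),\\
\Xi(e,z)&=\!\!\sum_{\substack{(x,y)\in T^n\\(x+y)_S=e}}\!\!
(-1)^{\sum_{i\in S}z_i\cdot x_i}\prod_{i\notin S}\langle x_i|A|y_i\rangle.
\end{align*}
Every element of $T$ is orthogonal to $(v,v)$ for $v\in V_S$. So the sum defining $\Xi$ is empty unless all columns of $e$ lie in $D$. Adding $(v,v)$ to one column of $(x,y)$ permutes the terms of this sum and multiplies each by a sign, determined by $v$ and that column of $z$. So $\Xi$ also vanishes unless all columns of $z$ lie in $D$.

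A nonempty sum runs over a coset of $T_0^n$, which maps $d^{|S|-k}$-to-one onto a coset of $T_1^n$. By Eq.~\eqref{eq:outside},
\[
|\Xi(e,z)|\le d^{|S|-k}\|A\|_2^{\,r-|S|}.
\]
Finally, bound the factors outside $J_1\cup J_2$ by $\pn A$, and apply Cauchy--Schwarz to the products over $J_1$ and $J_2$:
\[
\sum_{e,z\in D^n}\prod_{i\in S}|a(e_i,z_i)|
\le\pn{A}^{\,|S|-2k}\bigl(d\|A\|_2^2\bigr)^k.
\]
The powers of $d$ cancel, and the claim follows.
\end{proof}

From now on, $C$ is a uniformly random Clifford unitary. The next bound has the form of Rosenthal's inequality for independent sums \cite{rosenthal}.

\begin{theorem}[Moment inequality]
\label{thm:moment}
For Hermitian $A,B$, define
\begin{equation}
\mu(A,B)=\frac1d\max\bigl\{\|A\|_2\|B\|_2,\ \pn A\pn B\bigr\}.
\end{equation}
For every even $r\ge2$ with $3r+2\le n$,
\begin{equation}
\Bigl(\E\bigl|\tr(ACBC^\dagger)\bigr|^r\Bigr)^{1/r}\le2^{5r}\mu(A,B).
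\end{equation}
\end{theorem}

\begin{proof}
Assume $A,B\ne0$. The function $\dist(T,T')=r-\dim(T\cap T')$ is a metric on $\Sigma_r$, and the Gram matrix of the operators $R(T)$ is $G_{TT'}=d^{\,r-\dist(T,T')}$. Averaging over $C$ projects $B^{\otimes r}$ orthogonally onto the commutant. By Fact~\ref{fact:gnw},
\begin{equation}
\E\bigl[\tr(ACBC^\dagger)^r\bigr]
=\sum_{T,T'}(G^{-1})_{TT'}\overline{\Lambda_T(A)}\Lambda_{T'}(B).
\label{eq:weingarten}
\end{equation}

We first show that $G^{-1}$ decays with the distance. At most $2^{3rk}$ subspaces $T'$ lie at distance $k$ from $T$. Indeed, $T\cap T'$ is specified by $k$ linear forms on $T$, and $T'$ by $k$ further vectors in $\F_2^{2r}$. Set $\lambda=d/2^{3r+2}\ge1$. By the triangle inequality, the norm
\[
\|M\|_\lambda=\max_T\sum_{T'}|M_{TT'}|\lambda^{\dist(T,T')}
\]
is submultiplicative. The count above gives $\|d^{-r}G-I\|_\lambda\le\sum_{k\ge1}4^{-k}=1/3$, so the Neumann series yields $\|d^rG^{-1}\|_\lambda\le3/2$. Distances are at most $r$, and hence
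\begin{align}
\sum_{T,T'}|(G^{-1})_{TT'}|\,d^{\dist(T,T')}
&\le\tfrac32|\Sigma_r|\,2^{(3r+2)r}d^{-r}\notag\\
&\le2^{5r^2}d^{-r}.
\label{eq:decay}
\end{align}

Each $\dim V_J$ is the dimension of the intersection of $T$ with a fixed subspace. Therefore $|\nu(T)-\nu(T')|\le\dist(T,T')$. Put $\kappa_A=\pn A^2/\|A\|_2^2\le d$, and define $\kappa_B$ likewise. Then
\begin{align*}
\kappa_A^{\nu(T)}\kappa_B^{\nu(T')}
&\le d^{\dist(T,T')}(\kappa_A\kappa_B)^{\min\{\nu(T),\nu(T')\}}\\
&\le d^{\dist(T,T')}\max\{1,\kappa_A\kappa_B\}^{r/2}.
\end{align*}
Proposition~\ref{prop:mixed} now gives
\[
|\Lambda_T(A)\Lambda_{T'}(B)|\le d^{\dist(T,T')}\bigl(d\,\mu(A,B)\bigr)^r.
\]
Insert this and Eq.~\eqref{eq:decay} into Eq.~\eqref{eq:weingarten}.
\end{proof}

\begin{corollary}
\label{cor:tail}
Fix at most $2^\ell$ pairs $(A,B)$ of Hermitian operators, where $n\le\ell=\bO(n\log n)$. With probability at least $1-2^{-n}$, all of them satisfy
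\[
|\tr(ACBC^\dagger)|\le2^{\bO(\sqrt\ell)}\mu(A,B).
\]
\end{corollary}

\begin{proof}
Take an even $r\in[\sqrt\ell,\sqrt\ell+2]$. By Markov's inequality, a given pair exceeds $2^{5r+2\ell/r}\mu(A,B)$ with probability at most $2^{-2\ell}$. Apply a union bound.
\end{proof}

\section{Minimax variance on a Clifford orbit}
Fix a pure state $\psi$, write $\chi(Q)=\tr(\psi Q)$, and let $O=C\psi C^\dagger$. Sort the magnitudes $|\chi(Q)|$ for $Q\ne I$ as $c_1\ge c_2\ge\dots\ge c_{d^2-1}$. Purity gives $\sum_sc_s^2=d-1$. Define
\begin{equation}
\K(\psi)=\max_{\substack{1\le s<d^2\\1\le w\le n}}
\frac{c_s^2}{d^2}\;s\pi_w\min\{s\pi_w,\,3^w\}.
\label{eq:K}
\end{equation}
About $s\pi_w$ of the $s$ largest terms acquire weight $w$ under $C$. The two entries of the minimum correspond to estimating these terms one at a time or by classical shadows. We now prove that taking the cheaper option is essentially optimal.

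\begin{theorem}[Minimax variance of a typical target]
\label{thm:main}
For every $n$-qubit pure state $\psi$, with probability $1-\bO(2^{-\sqrt n})$ over $C$,
\begin{gather}
2^{-\bO(\sqrt n)}\K(\psi)\le\Gamma^\star(O)\le L^\star(O)^2\le2^{\bO(\sqrt n)}\K(\psi),
\label{eq:main}\\
\Gsep(O)\ge2^{-\bO(\sqrt{n\log n})}\K(\psi).
\label{eq:sep}
\end{gather}
Both lower bounds already hold for the variance at $\rho=I/d$.
\end{theorem}

\begin{proof}
Abbreviate $\K=\K(\psi)$. Since $\sum_{s<d^2}1/s\le2n$, some $s$ has $s\ge sc_s^2\ge(d-1)/(2n)$. For $w=\lceil3n/4\rceil$ we have $\pi_w\ge n^{-\bO(1)}$ and $3^w\ge d$. This pair shows that
\begin{equation}
\K\ge n^{-\bO(1)}.
\label{eq:Kbig}
\end{equation}
Every pure product state $v$ has unit Bloch vectors, and so
\begin{equation}
\|\Pi_wv\|_2^2=\frac1d\binom nw=\frac{d\pi_w}{3^w},\qquad\pn{\Pi_wv}\le1.
\label{eq:product}
\end{equation}

\emph{Upper bound.} For $0\le j<2n$, let $\Omega_j$ consist of the $2^j$ strings with ranks in $[2^j,2^{j+1})$. Put
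\begin{equation}
B_j=\frac1d\sum_{Q\in\Omega_j}\chi(Q)Q,\qquad O_{j,w}=\Pi_w(CB_jC^\dagger).
\label{eq:blocks}
\end{equation}
Then $O=I/d+\sum_j\sum_{w\ge1}O_{j,w}$. We expand the $2n^2$ blocks separately and use the subadditivity of $L$. Write $s=2^j$.

If $s\pi_w\le3^w$, use the first expansion in Observation~\ref{obs:primal}. A nonidentity string is mapped to a uniformly random nonidentity string, up to sign. The block therefore has at most $2s\pi_w$ terms in expectation, and its expected contribution to $L$ is at most $2c_ss\pi_w/d\le2\sqrt\K$. By Markov's inequality, these blocks together contribute at most $4n^22^{\sqrt n}\sqrt\K$, except with probability $2^{-\sqrt n}$.

If $s\pi_w>3^w$, use the second expansion. We have $\|B_j\|_2^2\le sc_s^2/d$ and $\pn{B_j}\le c_s$, so Eq.~\eqref{eq:product} gives
\[
\mu(\Pi_wP_{u,b},B_j)\le\frac{c_s}{d}\sqrt{s\pi_w3^{-w}}.
\]
Also $\tr(O_{j,w}P_{u,b})=\tr\bigl((\Pi_wP_{u,b})CB_jC^\dagger\bigr)$. Apply Corollary~\ref{cor:tail} to these at most $2n^26^n$ pairs. Each block then contributes at most
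\[
2^{\bO(\sqrt n)}\frac{c_s}{d}\sqrt{s\pi_w3^w}\le2^{\bO(\sqrt n)}\sqrt\K.
\]
The identity term contributes $1/d\le\sqrt\K$. With Eq.~\eqref{eq:chain}, this proves the last two inequalities in Eq.~\eqref{eq:main}.

\emph{Lower bounds.} Let $(s,w)$ attain the maximum in Eq.~\eqref{eq:K}. Since $c_s\le1$ and $sc_s^2\le d$, we have $\K\le(s\pi_w/d)^2$ and $\K\le\pi_w3^n/d$. By Eq.~\eqref{eq:Kbig},
\begin{equation}
s\pi_w\ge2^nn^{-\bO(1)},\qquad d\pi_w\ge(4/3)^nn^{-\bO(1)}.
\label{eq:sizes}
\end{equation}
Let $\Omega$ contain the $s$ strings of highest rank, that is, those giving $c_1,\dots,c_s$. Define
\begin{equation}
B=\sum_{Q\in\Omega}\sgn(\chi(Q))\,Q,\qquad\Delta=\Pi_w(CBC^\dagger).
\label{eq:witness}
\end{equation}
If $\Delta$ has $M$ Pauli terms, then $\tr(O\Delta)\ge c_sM$.

We claim that $M\ge s\pi_w/2$ with high probability. Up to signs, $C$ maps two distinct nonidentity strings to a uniformly random pair of such strings with the same commutation relation. There are $\frac12d^4(1-\bO(d^{-2}))$ ordered pairs of either kind. The $d^2\times d^2$ matrix of commutation signs is a Hadamard matrix and has operator norm $d$. Consequently, among the $n_w=d^2\pi_w$ strings of weight $w$, each relation holds for at most $\frac12(n_w^2+dn_w)$ ordered pairs. Both images thus have weight $w$ with probability at most $\pi_w^2\bigl(1+\bO(1/(d\pi_w))\bigr)$. Since $\E M\ge s\pi_w$, Chebyshev's inequality gives
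\[
\Pr\{M<s\pi_w/2\}=\bO\Bigl(\frac1{s\pi_w}+\frac1{d\pi_w}\Bigr),
\]
which is exponentially small by Eq.~\eqref{eq:sizes}.

Next, $\|B\|_2^2=ds$ and $\pn B=d$. For every pure product state $v$, Eq.~\eqref{eq:product} gives
\[
\mu(\Pi_wv,B)\le m_0:=\max\bigl\{1,\sqrt{s\pi_w3^{-w}}\bigr\}.
\]
By Corollary~\ref{cor:tail}, $|\tr(\Delta P_{u,b})|\le2^{\bO(\sqrt n)}m_0$ for all $u,b$, except with probability $2^{-n}$.

To cover all product states, choose $\bO(n^2)$ pure qubit states that approximate every pure qubit state within $1/(2n)$ in trace norm. Let $m$ be the maximum of $|\tr(\Delta v)|$ over all pure product states. The difference of two pure qubit states is half its trace norm times a difference of orthogonal pure states. Moving one factor of $v$ to the net therefore changes $\tr(\Delta v)$ by at most $m/(2n)$. So the maximum over the $2^{\bO(n\log n)}$ products of net points is at least $m/2$. Corollary~\ref{cor:tail} gives $m\le2^{\bO(\sqrt{n\log n})}m_0$, except with probability $2^{-n}$.

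On these events,
\begin{equation}
\left(\frac{\tr(O\Delta)}{dm_0}\right)^2\ge\frac{c_s^2(s\pi_w)^2}{4d^2m_0^2}=\frac\K4.
\label{eq:ratio}
\end{equation}
Apply Observation~\ref{obs:dual}, first with $\mathcal V=\{P_{u,b}\}$ and then with all pure product states.
\end{proof}

Algorithm~\ref{alg:threshold} collects the construction from the upper bound. It solves no optimization problem, although its tables are still exponentially large in general.

\begin{algorithm}
\caption{Thresholded Fidelity Estimation}
\label{alg:threshold}
\begin{algorithmic}[1]
\REQUIRE State $\psi$, Clifford unitary $C$, number of shots $N$
\STATE Form the blocks $O_{j,w}$ of Eq.~\eqref{eq:blocks}.
\STATE Expand $I/d$ and every block with $2^j\pi_w\le3^w$ by part 1 of Observation~\ref{obs:primal}.
\STATE Expand the other blocks by part 2.
\STATE Add the expansions to obtain $\alpha$, and set $q(u)\propto\max_b|\alpha_{u,b}|$.
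\STATE Return the mean of $\alpha_{u,b}/q(u)$ over $N$ independent shots.
\end{algorithmic}
\end{algorithm}

At high precision, the same formula also limits estimators that are biased, nonlinear, or adaptive.

\begin{corollary}[Copy complexity]
\label{cor:copies}
With probability $1-\bO(2^{-\sqrt n})$ over $C$, the following hold for the task of estimating $\tr(\rho O)$ within $\varepsilon$, with probability $2/3$, for every $\rho$.
\begin{enumerate}
\item For $0<\varepsilon\le1$, Algorithm~\ref{alg:threshold} succeeds with $2^{\bO(\sqrt n)}\K(\psi)/\varepsilon^2$ shots.
\item For $0<\varepsilon\le3^{-n}$, every protocol that measures $N$ copies one at a time, with adaptively chosen separable POVMs, needs $N\ge2^{-\bO(\sqrt{n\log n})}\K(\psi)/\varepsilon^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from Chebyshev's inequality. For the second, take $\Delta$ from Eq.~\eqref{eq:witness} and set
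\[
\rho_0=I/d,\qquad\rho_1=\rho_0+3\varepsilon\Delta/\tr(O\Delta).
\]
The operator norm of $\Delta$ is at most $\|\Delta\|_2=\sqrt{dM}$. Thus $\rho_1$ is a state whenever $3\varepsilon\le c_s\sqrt M/d^{3/2}$. Since $c_s^2M\ge c_s^2s\pi_w/2\ge(4/3)^n\K/2$, the right-hand side is at least $6^{-n/2}n^{-\bO(1)}$, which exceeds $3^{1-n}$.

The two fidelities differ by $3\varepsilon$, so the protocol distinguishes $\rho_0$ from $\rho_1$ with error at most $1/3$. This requires a constant relative entropy between the two transcripts. Every separable effect $E$ obeys
\[
|\tr E(\rho_1-\rho_0)|\le\xi\tr(E\rho_0),\qquad\xi=\frac{3\varepsilon dm}{\tr(O\Delta)}.
\]
Conditioned on any history, one copy therefore contributes $\bO(\xi^2)$ to the relative entropy. The chain rule bounds $N\xi^2$ below by a positive constant. Now use Eq.~\eqref{eq:ratio} and the bound on $m$.
\end{proof}

\begin{remark}[Depolarized targets]
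Variance is concave in $\rho$. The lower bounds of Theorem~\ref{thm:main} therefore hold, with a factor $0.1$, at the state $0.9\,O+0.1\,I/d$ used in the simulations of \cite{cha}.
\end{remark}

The restriction to typical $C$ cannot be removed.

\begin{example}
\label{ex:face}
Let $O=\phi^{\otimes n}$ with $\phi=\frac12\bigl(I+(X+Y+Z)/\sqrt3\bigr)$. Then $\Gsep(O)\le1/4$, $\Gamma^\star(O)\le(3/2)^n$, and $L^\star(O)^2\ge(1+\sqrt3/2)^n$. In particular, the SDP value is exponentially smaller than the OASIS value.
\end{example}

\begin{proof}
The POVM $\{O,I-O\}$ is separable. Next, measure each qubit in a uniformly random Pauli basis and multiply the outputs $(1\pm\sqrt3)/2$. This is unbiased, and the one-qubit second-moment operator $I+(X+Y+Z)/(2\sqrt3)$ has norm $3/2$. Finally, $\Delta=\bigl((I+X+Y+Z)/2\bigr)^{\otimes n}$ satisfies $\sum_b|\tr(\Delta P_{u,b})|=1$ for every $u$. Hence $L^\star(O)\ge\tr(O\Delta)=\bigl((1+\sqrt3)/2\bigr)^n$.
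\end{proof}

\section{Explicit exponents and a sharp threshold}
For $1\le p\le2$, let $Z_p=\sum_Q|\chi(Q)|^p$, including $Q=I$, and define
\begin{equation}
\Rp_p(\psi)=\frac1{d^2}\left[\Bigl(\frac{1+3^p}4\Bigr)^nZ_p\right]^{2/p}.
\end{equation}
In terms of the stabilizer R\'enyi entropy $M_{p/2}$ \cite{sre}, we have $Z_p=d\,2^{(1-p/2)M_{p/2}(\psi)}$. The endpoint $\Rp_1=\D^2$ is the square of the stabilizer norm $\D=Z_1/d$. It is the second moment of single-operator sampling with weights $|\chi(Q)|$. The endpoint $\Rp_2=(5/4)^n$ is, up to a factor $1+o(1)$, the orbit average of the classical-shadow variance at $I/d$.

\begin{theorem}[R\'enyi formula]
\label{thm:renyi}
Every pure state satisfies $\K(\psi)\le\min_{1\le p\le2}\Rp_p(\psi)$. If $\psi$ is a product of single-qubit pure states, then also
\begin{equation}
\K(\psi)\ge2^{-\bO(\sqrt n)}\min_{1\le p\le2}\Rp_p(\psi).
\end{equation}
\end{theorem}

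\begin{proof}
We use the inequality
\begin{equation}
\min\{s\pi_w,3^w\}\le(s\pi_w)^{2/p-1}(3^w)^{2-2/p}.
\label{eq:mean}
\end{equation}
It bounds the $(s,w)$ term of Eq.~\eqref{eq:K} by
\begin{equation}
d^{-2}\bigl[sc_s^p\cdot\pi_w3^{(p-1)w}\bigr]^{2/p}.
\label{eq:term}
\end{equation}
Now $sc_s^p\le Z_p$ and $\sum_w\pi_w3^{(p-1)w}=((1+3^p)/4)^n$, which proves the first claim.

For the converse, put $\theta_p(Q)=|\chi(Q)|^p/Z_p$ and $\beta_p=3^p/(1+3^p)$. Differentiation gives
\begin{equation}
\begin{gathered}
\frac{\partial}{\partial p}\log\Rp_p=-\frac{2\Phi(p)}{p^2},\\
\Phi(p):=H(\theta_p)+nh(\beta_p)-2n.
\end{gathered}
\label{eq:Phi}
\end{equation}
Fix a minimizing $p$. Then $\Phi(p)=0$, or $p=1$ and $\Phi(p)\le0$, or $p=2$ and $\Phi(p)\ge0$.

Under $\theta_p$, the variable $\log\theta_p(Q)$ is a sum of $n$ independent terms of uniformly bounded variance. Also $\theta_p(I)\le1/d$. By Chebyshev's inequality, there is a set $\Omega$ of nonidentity strings such that
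\begin{equation}
\theta_p(\Omega)\ge\tfrac12,\qquad
\theta_p(Q)=2^{-H(\theta_p)\pm\bO(\sqrt n)}\ \ (Q\in\Omega).
\label{eq:typical}
\end{equation}
Take $s=|\Omega|=2^{H(\theta_p)\pm\bO(\sqrt n)}$ and $w=\lfloor\beta_pn\rfloor$. Then $sc_s^p\ge2^{-\bO(\sqrt n)}Z_p$. Stirling's formula gives $\pi_w3^{(p-1)w}\ge n^{-\bO(1)}((1+3^p)/4)^n$. So Eq.~\eqref{eq:term} is at least $2^{-\bO(\sqrt n)}\Rp_p$. Moreover,
\[
s\pi_w/3^w=s\binom nw4^{-n}=2^{\Phi(p)\pm\bO(\sqrt n)}.
\]
In each of the three cases, Eq.~\eqref{eq:mean} is therefore tight up to $2^{\bO(\sqrt n)}$.
\end{proof}

The function $\Phi$ is decreasing, and $2-h(3/4)=\frac34\log3$. By Eq.~\eqref{eq:Phi}, the minimum lies at $p=1$ exactly when $H(\theta_1)\le\frac34n\log3$. For product states below this threshold, the subexponential loss can be replaced by a constant. The next theorem proves this under a condition that makes sense for every state.

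\begin{theorem}[Constant-factor optimality of single-operator sampling]
\label{thm:constant}
Fix $\eta\in(0,3/4)$ and put $k=\lceil4/\eta\rceil$. Let $\psi$ be a pure state for which some set $\Omega$ of at most $3^{(3/4-\eta)n}$ nonidentity strings has $\theta_1(\Omega)\ge1/2$. With probability $1-o(1)$ over $C$,
\begin{equation}
4^{-k-1}\D^2\le\Gamma^\star(O)\le\D^2.
\end{equation}
\end{theorem}

\begin{proof}
The upper bound is part 1 of Observation~\ref{obs:primal}. Call a string heavy if its weight is at least $w_0=(3/4-\eta/2)n$. Let $\Delta$ be the sum of $\sgn(\chi(Q))\,CQC^\dagger$ over those $Q\in\Omega$ whose images are heavy. By Hoeffding's inequality, each image fails to be heavy with probability at most $e^{-\eta^2n/2}$. Markov's inequality then gives $\tr(O\Delta)\ge d\D/4$ with probability $1-o(1)$.

A fixed setting diagonalizes at most $\sum_{w\ge w_0}\binom nw\le4^n3^{-w_0}$ heavy strings. Take $k$ of them that are independent in the Pauli group modulo phases. Up to signs, their preimages under $C$ are uniform among the
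\[
\prod_{i=0}^{k-1}(4^n2^{-i}-2^i)\ge4^{nk}2^{-k^2}
\]
independent commuting $k$-tuples. A union bound over settings and tuples shows that some setting diagonalizes $k$ independent terms of $\Delta$ with probability at most
\[
3^n\bigl(3^{-w_0}|\Omega|\bigr)^k2^{k^2}\le3^{-n}2^{k^2}.
\]
Otherwise every setting diagonalizes at most $2^{k-1}$ terms, and so $|\tr(\Delta P_{u,b})|\le2^{k-1}$ for all $u,b$. Observation~\ref{obs:dual} completes the proof.
\end{proof}

For example, a state of $Rn$ logical qubits padded with $|0\rangle$ ancillas has at most $2^{(1+R)n}$ nonzero Pauli coefficients. Theorem~\ref{thm:constant} thus applies to every logical state in a random stabilizer code of fixed rate $R<\frac34\log3-1\approx0.189$. For T states, we can give the exponent at every rate.

\begin{corollary}[Encoded T states]
\label{cor:T}
Fix $\tau\in[0,1]$. Let $\psi$ consist of $\lfloor\tau n\rfloor$ copies of $(|0\rangle+e^{i\pi/4}|1\rangle)/\sqrt2$, with the other qubits in $|0\rangle$. With probability $1-o(1)$ over $C$, each of $\Gsep(O)$, $\Gamma^\star(O)$ and $L^\star(O)^2$ equals $2^{nE(\tau)+o(n)}$, where
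\begin{equation}
E(\tau)=\min_{1\le p\le2}\frac2p\Bigl[\log\frac{1+3^p}2+\tau\log\frac{1+2^{1-p/2}}2\Bigr]-2.
\label{eq:E}
\end{equation}
Define
\begin{equation}
\tau_c=\frac{\frac34\log3-1}{\log(1+\sqrt2)-1/\sqrt2}\approx0.3343.
\end{equation}
With probability $1-o(1)$, the ratio $\D^2/\Gamma^\star(O)$ is bounded by a constant depending on $\tau$ if $\tau<\tau_c$, and is exponentially large if $\tau>\tau_c$.
\end{corollary}

\begin{proof}
The nonzero Pauli coefficients of a T state are $1,2^{-1/2},2^{-1/2}$. With $t=\lfloor\tau n\rfloor$, we get $Z_p=2^{n-t}(1+2^{1-p/2})^t$. Theorems~\ref{thm:main} and \ref{thm:renyi} give Eq.~\eqref{eq:E}. Furthermore,
\[
H(\theta_1)=n+t\bigl(\log(1+\sqrt2)-1/\sqrt2\bigr).
\]
If $\tau<\tau_c$, the set in Eq.~\eqref{eq:typical} with $p=1$ meets the hypothesis of Theorem~\ref{thm:constant} for some $\eta>0$ depending on $\tau$. If $\tau>\tau_c$, then $\Phi(1)/n$ has a positive limit. By Eq.~\eqref{eq:Phi}, the function minimized in Eq.~\eqref{eq:E} then has negative slope at $p=1$. Its value there is the exponent of $\D^2$, so $E(\tau)$ is strictly smaller.
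\end{proof}

\begin{table}[h]
\caption{Variance exponents for randomly encoded T states, evaluated from Eq.~\eqref{eq:E}. The $p=2$ value is $\log(5/4)\approx0.322$ in every row.}
\label{tab:exponents}
\centering
\footnotesize
\begin{tabular}{cccc}
\toprule
$\tau$ & Best $p$ & Single-operator sampling & Minimax $E(\tau)$\\
\midrule
$0.2$ & $1$    & $0.109$ & $0.109$\\
$1/3$ & $1$    & $0.181$ & $0.181$\\
$0.5$ & $1.26$ & $0.272$ & $0.251$\\
$0.6$ & $1.40$ & $0.326$ & $0.278$\\
$0.8$ & $1.67$ & $0.434$ & $0.310$\\
$1$   & $1.92$ & $0.543$ & $0.321$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:exponents} lists some values. For $\tau>\tau_c$ the minimizer is interior, because $\Phi(2)/n\to h(0.1)-1+\tau/2<0$. In this range the minimax variance is exponentially below both $\D^2$ and $(5/4)^n$. Algorithm~\ref{alg:threshold} already achieves the optimal exponent.

\section{Conclusion}
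On almost all of any Clifford orbit, the sorted Pauli coefficients determine the minimax variance up to a subexponential factor. This fixes the room for improving the spectral design of \cite{cha} on such targets. A thresholding rule, the OASIS linear program, the SDP, and the best separable measurement all have the same variance exponent. For encoded T states below the rate $\tau_c$, the SDP gains only a constant factor over single-operator sampling.

We have not shown that the subexponential factors in Theorem~\ref{thm:main} are necessary, and it would be useful to know whether they can be made polynomial. Our lower bounds concern unbiased estimators, or arbitrary estimators at exponentially small error. Fixed-accuracy tasks can be far cheaper \cite{cao}, and their dependence on the Pauli coefficients remains to be determined. Exponential gains of the SDP over OASIS also remain possible at atypical points of an orbit, as Example~\ref{ex:face} shows.

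\begin{thebibliography}{99}
\bibitem{flammia} S. T. Flammia and Y.-K. Liu, ``Direct fidelity estimation from few Pauli measurements,'' \emph{Phys. Rev. Lett.}, vol. 106, 230501, 2011.
\bibitem{dasilva} M. P. da Silva, O. Landon-Cardinal, and D. Poulin, ``Practical characterization of quantum devices without tomography,'' \emph{Phys. Rev. Lett.}, vol. 107, 210404, 2011.
\bibitem{huang} H.-Y. Huang, R. Kueng, and J. Preskill, ``Predicting many properties of a quantum system from very few measurements,'' \emph{Nat. Phys.}, vol. 16, pp. 1050--1057, 2020.
\bibitem{barbera} J. Barber\`a-Rodr\'iguez, M. Navarro, and L. Zambrano, ``Sampling groups of Pauli operators to enhance direct fidelity estimation,'' \emph{Quantum}, vol. 9, 1784, 2025.
\bibitem{oasis} H. Cha \emph{et al.}, ``Operator-aware shadow importance sampling for accurate fidelity estimation,'' 2026.
\bibitem{cha} H. Cha and J. Lee, ``Spectral minimax direct fidelity estimation for generic target states,'' arXiv:2605.01438, 2026.
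\bibitem{leone} L. Leone, S. F. E. Oliviero, and A. Hamma, ``Nonstabilizerness determining the hardness of direct fidelity estimation,'' arXiv:2204.02995, 2022.
\bibitem{guo} N. Guo, F. Pan, and P. Rebentrost, ``Estimating properties of a quantum state by importance-sampled operator shadows,'' arXiv:2305.09374, 2023.
\bibitem{fawzi} O. Fawzi, A. Oufkir, and R. Salzmann, ``Optimal fidelity estimation from binary measurements for discrete and continuous variable systems,'' \emph{PRX Quantum}, vol. 7, 010309, 2026.
\bibitem{acharya} J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, ``Sublinear copies suffice for fidelity estimation with Pauli measurements,'' arXiv:2609.35547, 2026.
\bibitem{cao} Y. Cao and G. Bai, ``Sharp transitions of copy complexity in local certification of typical pure states,'' arXiv:2611.34742, 2026.
\bibitem{gnw} D. Gross, S. Nezami, and M. Walter, ``Schur--Weyl duality for the Clifford group with applications: Property testing, a robust Hudson theorem, and de Finetti representations,'' \emph{Commun. Math. Phys.}, vol. 385, pp. 1325--1393, 2021.
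\bibitem{helsen} J. Helsen and M. Walter, ``Thrifty shadow estimation: Re-using quantum circuits and bounding tails,'' arXiv:2212.06240, 2022.
\bibitem{bittel} L. Bittel, J. Eisert, L. Leone, A. A. Mele, and S. F. E. Oliviero, ``A complete theory of the Clifford commutant,'' arXiv:2504.12263, 2025.
\bibitem{kueng} R. Kueng, H. Zhu, and D. Gross, ``Low rank matrix recovery from Clifford orbits,'' arXiv:1610.08070, 2016.
\bibitem{ghosh} S. Ghosh, D. Hangleiter, and J. Helsen, ``Random regular graph states are complex at almost any depth,'' preprint, 2024.
\bibitem{christ} M. Christ, ``The optimal constants in H\"older--Brascamp--Lieb inequalities for discrete Abelian groups,'' arXiv:1307.8442, 2013.
\bibitem{edmonds} J. Edmonds, ``Lehman's switching game and a theorem of Tutte and Nash-Williams,'' \emph{J. Res. Nat. Bur. Standards}, vol. 69B, pp. 73--77, 1965.
\bibitem{rosenthal} H. P. Rosenthal, ``On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables,'' \emph{Israel J. Math.}, vol. 8, pp. 273--303, 1970.
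\bibitem{sre} L. Leone, S. F. E. Oliviero, and A. Hamma, ``Stabilizer R\'enyi entropy,'' \emph{Phys. Rev. Lett.}, vol. 128, 050402, 2022.
\end{thebibliography}

\end{document}
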